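\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}
\begin{document}

\title{The Statistical Horizon of Targeted Password Guessing Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocki and Liu showed how to bound the success rate of an attacker who knows the password distribution of a population. A targeted attacker may know more, namely the distribution of each individual user. Let $\Lambda_G$ be the probability that such an attacker cracks a random account within $G$ guesses. We study confidence intervals for $\Lambda_G$ computed from $c$ independent passwords from each of $N$ random users, with no assumption on the shape of their distributions. Our asymptotic results assume that $c\to\infty$ and that $N$ grows faster than every power of $c$. We identify an explicit horizon $H(N,c)$, which is asymptotic to $c\ln N$ when $\ln N=o(c)$ and equals $c^2$ when $N\ge4^c$. The optimal worst-case interval width is $G/(G+H)+o(1)$ for $G\ge H/\sqrt3$. For smaller $G$ it is of order $\sqrt{G/H}$, up to an additive $o(1)$. When $N\ge4^c$ we also determine the limiting optimal width for every property that depends continuously on a user's histogram at the probability scale $1/c^2$. It equals twice the distance from the property to a space of band-limited functionals. This is an analogue of Bernstein's limit theorem for polynomials in an unbounded number of variables, and it rests on a dimension-free extension theorem for polynomials on spheres.
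\end{abstract}

\section{Introduction}
Lockout thresholds and hashing costs depend on how often an attacker succeeds within $G$ guesses. Running a particular cracking model can show that passwords are weak. It cannot show that they are strong, because a better model may exist. Blocki and Liu~\cite{BL} therefore applied Kerckhoffs's principle. They gave the attacker the password distribution of the population, and used independent samples to bound this attacker's success rate $\lambda_G$ with high confidence.

That attacker treats all accounts alike. Real attackers often exploit a victim's personal details or old passwords~\cite{Wang,Pal}. To see what can go wrong, consider a site that permits $100$ login attempts. In one population every user chooses uniformly from the same billion strings. In another, each user has a favorite among these strings, assigned at random, and always chooses it. An attacker who knows each victim's habits succeeds with probability $10^{-7}$ in the first population and with probability $1$ in the second. Yet datasets with one password per user have the same distribution in both cases, however large they are.

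A guarantee against targeted attackers thus requires several samples from each user. Given $c$ of them, we could apply an estimator of the unseen~\cite{VV} to each user separately. This resolves probabilities down to about $1/(c\log c)$, and the resolution does not improve as we add users. Pooling the users into one histogram does not work either, because the attacker's best dictionary, and even the probability at which it is cut off, changes from user to user.

This leads to three questions. Up to which budget $G$ can $N$ users with $c$ samples each determine the targeted guessing curve? How much uncertainty remains beyond that budget? More generally, what do $c$ samples per user reveal about a population of unknown distributions?

\subsection{Our Contributions}
We measure uncertainty by the smallest worst-case width of a confidence interval. Unless a result is described as finite-sample, it assumes that $c\to\infty$ and $\ln N/\ln c\to\infty$.

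\noindent{\bf The Horizon.} We give an explicit function $H(N,c)$ such that the optimal width for the targeted curve tends to zero if and only if $G=o(H)$. Additional users raise $H$, initially as $c\ln N$, until it stops at $c^2$ when $N=4^c$. For $G\ge H/\sqrt3$ the optimal width is
\[
\frac{G}{G+H}+o(1),
\]
and an explicit interval with a finite-sample guarantee attains it. For smaller $G$ the width is of order $\sqrt{G/H}$ up to an additive $o(1)$, with no logarithmic loss (Theorems~\ref{thm:curve} and~\ref{thm:explicit}).

\noindent{\bf All Continuous Properties.} For $N\ge4^c$ we find the limiting optimal width for every continuous function of a user's histogram at scale $1/c^2$ (Theorem~\ref{thm:all}). The function need not be additive, convex or smooth. Informally, the data let us inspect any fixed number of a typical user's passwords at once, viewing the square root of the $l$th probability through a filter of bandwidth $\omega_l$, subject to the single constraint $\sum_l\omega_l^2\le4c^2$. The theorem says that no procedure has a better worst case. For smaller $N$ we prove the corresponding upper bound, with $H$ in place of $c^2$.

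\noindent{\bf Polynomial Approximation.} The same theorem gives the limiting error of the best degree-$c$ polynomial approximation to each of these properties, uniformly over alphabets of all sizes. For example, approximating the mass of the $G$ most likely symbols to within $1/3$ takes degree $(1+o(1))\sqrt{G/2}$ (Corollary~\ref{cor:degree}).

\subsection{Related Work}
\noindent{\bf Estimating the Unseen:} Valiant and Valiant~\cite{VV} and Wu and Yang~\cite{WY} estimate properties of a single distribution from fewer samples than it has symbols. The linear programs of Blocki and Liu~\cite{BL} build on the former. Garg et al.~\cite{Garg} take a few samples from each of many distributions and test properties of the average distribution. We study the average of a property, which the example above shows is a different quantity.

\noindent{\bf Populations of Parameters:} The closest statistical work concerns alphabets of size two. Tian et al.~\cite{Tian} and Vinayak et al.~\cite{Vin} learn the distribution of biases of $N$ coins from $c$ tosses each. In the regimes they treat, the optimal Wasserstein error is of order $\max\{1/c,1/\sqrt{c\ln N}\}$, which is also the order of $H^{-1/2}$. Lee and Kennedy~\cite{LK} treat smooth populations of coins. Mixtures over larger alphabets are studied in~\cite{LRSS,Ahd}, with guarantees that deteriorate as the dimension grows. Our alphabets are unrestricted, and we obtain limiting widths as well as rates.

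\noindent{\bf Approximate Degree and Limit Theorems:} Bun, Kothari and Thaler~\cite{BKT} proved degree lower bounds of $\tilde\Omega(\sqrt k)$ for image size, distance from uniformity and entropy on $k$ symbols. This is the same quadratic scale as $H=c^2$, up to logarithms and for particular properties. Kayal et al.~\cite{KMSS} derive quantum query lower bounds from moment matching. Bernstein discovered that rescaled polynomial approximation errors can converge to errors of approximation by entire functions of exponential type; see~\cite{Gan} for this theory, in which the number of variables is fixed. We know of no earlier limit theorem for general symmetric properties of distributions.

\noindent{\bf Techniques We Borrow:} Lemma~\ref{lem:coef} sharpens the bound $(n+1)e^{d^2/n}$ of \cite[Lemma 4.4]{Vin} and extends it to several variables. Lemma~\ref{lem:dual} is an instance of the duality between estimation and testing in~\cite{DL,PW}. Our extremal histograms are Clark measures~\cite{Clark}. We also use Lindeberg's replacement method and multilevel telescoping in the spirit of~\cite{Giles}.

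\section{Attack Model and Notation}
\subsection{Notation}
A password distribution $\cP$ lives on a fixed countably infinite set and has probabilities $p_1\ge p_2\ge\cdots$. A \emph{property} is a measurable function of these probabilities with values in $[0,1]$, such as $\lambda_G(\cP)=\sum_{i\le G}p_i$. The \emph{pattern} of $c$ samples is the partition of $\{1,\ldots,c\}$ that records which samples are equal. A \emph{polynomial of degree $c$} is a map $\cP\mapsto\E_{\cP}f$, where $f$ is a real function of the pattern. Equivalently, it is a linear combination of products of power sums $\sum_ip_i^j$ of total degree at most $c$. We write $|\cdot|$ for the Euclidean norm, and $C$ for constants that may change between occurrences.

\noindent{\bf The Horizon:} For $0\le x\le1$ let
\[
I(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .
\]
Then $I(x)=\sup_{v\ge0}(xv-\ln\cosh v)$, and $I(\rho x)\le\rho^2I(x)$ for $0\le\rho\le1$. Define
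\[
s=\max\{u\in[0,c]:cI(u/c)\le\tfrac12\ln N\},\qquad H=s^2 .
\]
Thus $H=c^2$ when $N\ge4^c$, and $H\sim c\ln N$ when $\ln N=o(c)$. Our asymptotic regime is
\begin{equation}\label{eq:regime}
c\to\infty,\qquad \ln N/\ln c\to\infty .
\end{equation}
In this regime $\sqrt c\le s\le c$ eventually. Suppose that $\rho<1$ is fixed, $d\le\rho s$ and $(1-o(1))c\le n\le c$. Then eventually $d/n\le\sqrt\rho\,s/c$, so
\begin{equation}\label{eq:size}
c^{O(1)}e^{nI(d/n)}\le c^{O(1)}N^{\rho/2}=o(\sqrt N).
\end{equation}

\noindent{\bf Scaled Histograms:} Let $\cM$ be the space of probability measures on $[0,\infty]$. With the weak topology it is a compact metric space. The \emph{scaled histogram} of $\cP$ is
\[
\nu_{\cP}=\sum_ip_i\,\delta_{s\sqrt{p_i}}\in\cM .
\]
A continuous $\Phi:\cM\to[0,1]$ defines the property $\Phi_s(\cP)=\Phi(\nu_{\cP})$. The familiar identity $\lambda_G=\inf_{t>0}\{Gt+\sum_i(p_i-t)_+\}$ gives
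\[
\lambda_G(\cP)=L_{G/H}(\nu_{\cP}),\qquad
L_g(\nu)=\inf_{t>0}\Big\{gt+\int(1-t/y^2)_+\,d\nu(y)\Big\}.
\]
For $0<\epsilon<1/g$, restricting $t$ to $[\epsilon,1/g]$ changes $L_g$ by at most $g\epsilon$, and the remaining integrands are equicontinuous on $[0,\infty]$. Hence $L_g$ is continuous on $\cM$. Also $L_{g'}\to L_g$ uniformly as $g'\to g>0$.

\noindent{\bf Band-Limited Functionals:} A function $K$ on $\R^r$ has \emph{type $\tau$} if it extends to an entire function with $|K(x+iy)|\le Ce^{\tau|y|}$. We use the following standard facts~\cite[Ch.~3]{Nik}. A bounded continuous function has type $\tau$ exactly when its Fourier transform is supported in the closed ball of radius $\tau$. In that case we may take $C=\sup_{\R^r}|K|$. Each partial derivative then has type $\tau$ and is bounded by $\tau\sup|K|$ (Bernstein's inequality).

Let $\cA_\tau$ be the linear span of the constants and the functionals
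\[
\nu\mapsto\int_{[0,\infty)^r}K\,d\nu^{\otimes r},\qquad r\ge1,
\]
where $K:\R^r\to\R$ has type $\tau$, is even in each variable and vanishes at infinity. These functionals are continuous on $\cM$. Put
\[
\err_\tau(\Phi)=\inf_{A\in\cA_\tau}\ \sup_{\nu\in\cM}|\Phi(\nu)-A(\nu)| .
\]
Let $D_a\nu$ be the image of $\nu$ under $y\mapsto ay$. Rescaling kernels shows that $\err_{a\tau}(\Phi\circ D_a)=\err_\tau(\Phi)$. For continuous $\Phi$ we have $\Phi\circ D_a\to\Phi$ uniformly as $a\to1$, so $\err_\tau(\Phi)$ is continuous in $\tau>0$.

\subsection{Attacker Model}
A \emph{population} $\Pi$ is an arbitrary probability distribution over password distributions. The attacker learns the victim's distribution $\cP\leftarrow\Pi$ and tries its $G$ most likely passwords. The \emph{targeted guessing curve} is
\[
\Lambda_G=\E_{\cP\leftarrow\Pi}\,\lambda_G(\cP).
\]
It bounds the success rate of every attacker whose side information is independent of the password given $\cP$. A ``user'' may also stand for a group of people about whom the attacker has the same information.

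The defender draws $\cP_1,\ldots,\cP_N$ independently from $\Pi$ and sees only $c$ independent samples from each. Fix an error probability $\delta\in(0,1/2)$. For a property $\Phi$, let $w(\Phi)$ be the infimum of all $w$ for which some procedure outputs an interval of length at most $w$ that, for every $\Pi$, contains $\E_\Pi\Phi$ with probability at least $1-\delta$. The procedure may be randomized, may read the plaintext passwords and may use any amount of computation.

\section{Theoretical Upper/Lower Bounds}
We first state our two main results. This section constructs the intervals, and Section~\ref{sec:opt} proves that they cannot be improved.

\begin{theorem}\label{thm:curve}
Assume \eqref{eq:regime} and let $G/H\to g\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $g\ge1/\sqrt3$, then $w(\lambda_G)\to g/(1+g)$, interpreted as $1$ when $g=\infty$.
\item[(b)] If $g\le1$, then $C_1\sqrt g\le\liminf w(\lambda_G)\le\limsup w(\lambda_G)\le C_2\sqrt g$, where $C_1,C_2>0$ are absolute constants.
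\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:all}
Let $\Phi:\cM\to[0,1]$ be continuous.
\begin{enumerate}
\item[(a)] Under \eqref{eq:regime}, $\limsup w(\Phi_s)\le2\,\err_2(\Phi)$.
\item[(b)] If $c\to\infty$ and $N\ge4^c$, so that $s=c$, then $w(\Phi_c)\to2\,\err_2(\Phi)$.
\item[(c)] As $c\to\infty$, $\inf_F\sup_{\cP}|F(\cP)-\Phi_c(\cP)|\to\err_2(\Phi)$, where $F$ ranges over polynomials of degree $c$.
\end{enumerate}
\end{theorem}

All our intervals use the following unbiased statistics. Their size is what determines the horizon.

\begin{lemma}\label{lem:coef}
Let $n\ge1$ and $0\le d\le n$ be integers, and let $v\in\R^r$ be a unit vector. Fix $r$ distinct passwords, with unknown probabilities $q_1,\ldots,q_r$. There is a function $f$ of their counts in $n$ samples such that
\[
\E f=\E_\xi\cos\Big(2d\arcsin\sum_{l=1}^r\xi_lv_l\sqrt{q_l}\Big),\qquad |f|\le(n+1)^re^{nI(d/n)},
\]
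where the $\xi_l$ are independent uniform signs.
\end{lemma}
\begin{proof}
For $z=(z_0,\ldots,z_r)\in\mathbb C^{r+1}$ put $a=\sum_{l\ge1}v_lz_l$ and $b^2=\sum_{l\ge0}z_l^2-a^2$. The expression
\[
R_v(z)=\tfrac12\big[(b+ia)^{n+d}(b-ia)^{n-d}+(b+ia)^{n-d}(b-ia)^{n+d}\big]
\]
is even in $b$, so it is a homogeneous polynomial of degree $2n$ in $z$. On the real unit sphere it equals $\cos(2d\arcsin a)$.

After a real rotation, $a$ is one coordinate and $b^2$ is the sum of the squares of the others. So $\sum_l|z_l|^2=1$ implies $|b+ia|^2+|b-ia|^2=2(|a|^2+|b|^2)\le2$. Maximizing each product under this constraint gives $|R_v(z)|\le e^{nI(d/n)}$.

Average $R_v$ over the signs of the coordinates of $v$. The result is even in every $z_l$, so it equals $\sum_j\gamma_j\prod_lz_l^{2j_l}$ with real $\gamma_j$ and $j_0+\cdots+j_r=n$. Cauchy's estimate on the torus $|z_l|^2=j_l/n$ gives $|\gamma_j|\prod_l(j_l/n)^{j_l}\le e^{nI(d/n)}$. Moreover $\binom nj\prod_l(j_l/n)^{j_l}\ge(n+1)^{-r}$, because $j$ is a most likely outcome of the multinomial distribution with probabilities $j/n$. Take $f(j)=\gamma_j/\binom nj$, where $j_0$ counts all other passwords.
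\end{proof}

\subsection{An Explicit Interval for Large $G$}
Our first interval asks only how often each user's first password recurs. It estimates the success rate of a randomized attacker who tries a password with a probability that is a polynomial in that password's own probability.

Fix an integer $1\le d\le c-1$. Put $a=G/(G+d^2)$ and $b=1-a$, and define
\[
A(\theta)=a\cos d\theta+b\cos\theta\,\frac{\sin d\theta}{d\sin\theta}.
\]
The proof below shows that $A(\theta)^2$ is a polynomial of degree at most $d$ in $p=\sin^2\theta$. Write it as $\sum_jf(j)\binom{c-1}jp^j(1-p)^{c-1-j}$. Let $j_u$ count the repetitions of user $u$'s first sample among her other samples, and set $T=1-\frac1N\sum_uf(j_u)$.

\begin{theorem}\label{thm:explicit}
Suppose that $3G^2\ge d^2(d^2+2)$. For every population and every $N$,
\[
\Pr\Big[T-\epsilon\le\Lambda_G\le T+\frac G{G+d^2}+\epsilon\Big]\ge1-\delta,
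\qquad \epsilon=c\,e^{(c-1)I(d/(c-1))}\sqrt{\frac{2\ln(2/\delta)}N}.
\]
\end{theorem}
\begin{proof}
The ratio $\sin d\theta/(d\sin\theta)$ is the characteristic function of the uniform distribution on $\{1-d,3-d,\ldots,d-1\}$. Hence $A(\theta)=\E e^{iJ\theta}$ for a symmetric integer variable $J$ with $|J|\le d$ and $J\equiv d\pmod2$. Our hypothesis is equivalent to
\[
\E J^2=ad^2+b(d^2+2)/3\le G .
\]
Let $Y$ be the average of two independent copies of $J$. It is an integer with $|Y|\le d$, and $A^2=\E\cos(2Y\theta)$. Lemma~\ref{lem:coef} with $r=1$ gives $|f|\le c\,e^{(c-1)I(d/(c-1))}$.

Fix $\cP$, write $p_i=\sin^2\theta_i$ and let $x_i=1-A(\theta_i)^2\in[0,1]$. Since
\[
x_i=2\E\sin^2(Y\theta_i)\le2p_i\E Y^2\le Gp_i,
\]
we have $\sum_ix_i\le G$ and so $\sum_ip_ix_i\le\lambda_G(\cP)$. In the other direction, Cauchy--Schwarz gives $A(\theta_i)^2\le a^2+b^2/(d^2p_i)$. Therefore
\[
\lambda_G(\cP)-\sum_ip_ix_i\le\sum_{i\le G}p_iA(\theta_i)^2\le a^2+\frac{Gb^2}{d^2}=\frac G{G+d^2}.
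\]
Finally $\E T=\E_\Pi\sum_ip_ix_i$, and Hoeffding's inequality completes the proof.
\end{proof}

\subsection{Extended Bounds Using Several Passwords}
One password at a time yields only additive functionals. To go further we follow $r$ passwords at once. Because $v$ in Lemma~\ref{lem:coef} may be any unit vector, the squares of their bandwidths add.

\begin{lemma}\label{lem:probe}
Assume \eqref{eq:regime} and fix $\rho<1$. Let $K(y)=\int\cos\langle\omega,y\rangle\,\kappa(\omega)\,d\omega$, where $\kappa:\R^r\to\R$ is smooth, even in each variable and supported in $|\omega|\le2\rho$. There is a function $f$ of the pattern with $\max|f|=o(\sqrt N)$ and
\[
\sup_{\cP}\Big|\E_{\cP}f-\int K\,d\nu_{\cP}^{\otimes r}\Big|\to0 .
\]
\end{lemma}
\begin{proof}
Call the first $r$ samples \emph{probes} and let $m=\lceil s^{3/4}\rceil$. Set $f=0$ if two probes coincide or if a probe recurs among the next $m$ samples. Otherwise set $f=\int f_\omega\,\kappa(\omega)\,d\omega$. Here $f_\omega$ is the statistic of Lemma~\ref{lem:coef} for the probes, applied to the remaining $n=c-r-m$ samples with $v=\omega/|\omega|$ and $d=\lfloor s|\omega|/2\rfloor$. The size bound follows from \eqref{eq:size}.

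Condition on distinct probes, and let $z\in\R^r$ list the square roots of their probabilities. The conditional mean of $f$ is
\[
(1-|z|^2)^m\int\E_\xi\cos\Big(2d\arcsin\sum_l\xi_lv_lz_l\Big)\kappa(\omega)\,d\omega .
\]
If $|z|>s^{-0.35}$, both this mean and $K(sz)$ are $o(1)$. Otherwise the argument of the cosine differs from $s\sum_l\xi_l\omega_lz_l$ by $O(|z|+s|z|^3)=o(1)$. The mean is then $(1-|z|^2)^mK(sz)+o(1)$. This is $K(sz)+o(1)$, because $K$ is a Schwartz function and so $m|z|^2|K(sz)|=O(m/s^2)$. Tuples with a repeated probe contribute at most $r^2s^{-2}\sup_y|y|^2|K(y)|$ to $\int K\,d\nu_{\cP}^{\otimes r}$. All these estimates are uniform in $\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Take $\tau<2$ and $A\in\cA_\tau$. Let $\beta$ be a real radial function with $\beta(0)=1$ and a smooth, compactly supported Fourier transform. For each kernel $K$ of $A$, the product $K(y)\beta(\epsilon y)$ tends uniformly to $K$ as $\epsilon\to0$. For small $\epsilon$ it has the form required by Lemma~\ref{lem:probe}. Hence, for every $\eta>0$, there is a pattern function $f$ with $\max|f|=o(\sqrt N)$ and
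\begin{equation}\label{eq:upper}
\sup_{\cP}|\E_{\cP}f-\Phi_s(\cP)|\le\err_\tau(\Phi)+\eta+o(1).
\end{equation}
The average of $f$ over the users has variance $o(1)$. Center the interval at this average, and then let $\eta\to0$ and $\tau\uparrow2$.
\end{proof}

\subsection{Bounds for Small $G$}
For small $g$ we need a good band-limited approximation to $L_g$. The threshold $t$ in its definition depends on the user, and locating it takes many probes, each of which can then have only a small bandwidth. We resolve this conflict by working on many levels. Levels with few probes use high resolution, and levels with many probes supply small corrections at low resolution.

\begin{lemma}\label{lem:small}
There is an absolute constant $C$ such that $\err_2(L_g)\le C\sqrt g$ for all $g>0$.
\end{lemma}

The proof is in Appendix~\ref{app:small}.

\section{Optimality of the Bounds}\label{sec:opt}
\subsection{Reduction to Averaging}
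We first show that any procedure can be replaced by an average over users. This turns the statistical question into one about polynomials.

\begin{lemma}\label{lem:dual}
Let $\Phi$ be a property and $0<\epsilon<1/2$. There is a function $f$ of the pattern such that, for every finitely supported $\cP$,
\[
|\E_{\cP}f-\Phi(\cP)|\le w(\Phi)/2+\epsilon,\qquad \E_{\cP}f^2\le CN,
\]
where $C$ depends only on $\epsilon$ and $\delta$.
\end{lemma}

It is convenient to parametrize distributions by square roots. For a nonzero $z\in\R^k$ let $\cP_z$ have probabilities $z_i^2/|z|^2$. Given $f$, put $\Psi(z)=\E_{\cP_z}f$ and $\Psi(0)=0$. Then
\begin{equation}\label{eq:hom}
R(z)=|z|^{2c}\Psi(z)=\sum_{i_1,\ldots,i_c}f(\text{pattern of }i_1,\ldots,i_c)\,z_{i_1}^2\cdots z_{i_c}^2
\end{equation}
is a homogeneous polynomial of degree $2c$. For the function in Lemma~\ref{lem:dual} we have $|\Psi|\le2$.

\subsection{Histograms That Cannot Be Separated}
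The bound on $\E_{\cP}f^2$ forces $\Psi$ to have almost no high frequencies in any one coordinate. We can therefore exchange the coordinates one at a time, as long as their low frequencies are preserved.

\begin{lemma}\label{lem:swap}
Let $X_0,X_1$ be real random variables with $\E X_0^2=\E X_1^2=1/\kappa\in(0,\infty)$ whose characteristic functions agree on $[-2,2]$. Put $\nu_j(dy)=\kappa y^2\Pr[|X_j|\in dy]$. Under \eqref{eq:regime}, every continuous $\Phi:\cM\to[0,1]$ satisfies
\[
\liminf w(\Phi_s)\ge|\Phi(\nu_0)-\Phi(\nu_1)| .
\]
\end{lemma}

\begin{lemma}\label{lem:pairs}
The supremum of $|L_g(\nu_0)-L_g(\nu_1)|$ over the pairs in Lemma~\ref{lem:swap} is at least $g/(1+g)$ for every $g>0$. For $0<g\le1$ it is also at least $C_1\sqrt g$, with an absolute constant $C_1>0$.
\end{lemma}

The extremal pair has a simple meaning. In one histogram all passwords fit in a dictionary of size $G$. In the other, a fraction $G/(G+H)$ of the mass lies on passwords too rare to be worth guessing. Lemmas~\ref{lem:dual}--\ref{lem:pairs} are proved in Appendix~\ref{app:lower}.

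\begin{proof}[Proof of Theorem~\ref{thm:curve}]
First let $0<g<\infty$. Then $\lambda_G(\cP)=L_g(\nu_{\cP})+o(1)$ uniformly in $\cP$, so both lower bounds follow from Lemmas~\ref{lem:swap} and~\ref{lem:pairs}. The upper bound in (b) follows from Theorem~\ref{thm:all}(a) and Lemma~\ref{lem:small}. For the upper bound in (a), apply Theorem~\ref{thm:explicit} with $d=\lfloor\rho s\rfloor$ and $\rho<1$. Its hypothesis eventually holds, and $\epsilon\to0$ by \eqref{eq:size}. The width tends to $g/(g+\rho^2)$, and we let $\rho\uparrow1$.

For the endpoints, append an independent uniform symbol from $\{1,\ldots,M\}$ to every sample. The new distribution has $\lambda_{MG}$ equal to the old $\lambda_G$, so $w(\lambda_G)\le w(\lambda_{MG})$. If $g=0$, choose $M$ so that $MG/H$ tends to an arbitrarily small positive constant. If $g=\infty$, fix a large $g'$ and take $G'=\lceil g'H\rceil$ and $M=\lfloor G/G'\rfloor$. Then $0\le\lambda_G-\lambda_{MG'}\le1-MG'/G\to0$, so $w(\lambda_G)\ge w(\lambda_{G'})-o(1)$. Now let $g'\to\infty$.
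\end{proof}

\subsection{From Polynomials to Band-Limited Functionals}
For a general property the hardest populations may mix many histograms, so we need to control all coordinates of $\Psi$ together. The key step is the following extension theorem. Neither its multiplier nor its error depends on the dimension.

\begin{lemma}\label{lem:extend}
Fix $\tau>2$ and a smooth $\chi:\R\to[0,1]$ with compact support in $[1,\infty)$. For every $c$ there is an entire function $\psi$, real on $[0,\infty)$, with the following property. Let $k\ge1$, and let $R$ be a homogeneous polynomial of degree $2c$ on $\R^k$ with $|R|\le2$ on the unit sphere. Then $\widetilde R(z)=R(z)\psi(\sum_iz_i^2)$ has type $\tau$, and for nonzero real $z$,
\[
\big|\widetilde R(z)-\chi(|z|^2/c^2)\,R(z/|z|)\big|\le C/c,
\]
where $C$ depends only on $\chi$ and $\tau$.
\end{lemma}

The reason is that every complex vector lies in the complexification of a real plane, so a construction in two dimensions controls all dimensions. Averaging $\widetilde R$ over a Poisson process of coordinates then produces a limit of functionals in $\cA_\tau$. This yields the next lemma. Both proofs are in Appendix~\ref{app:limit}.

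\begin{lemma}\label{lem:limit}
Let $\Phi:\cM\to[0,1]$ be continuous and $0\le\epsilon\le1$. Suppose that for infinitely many $c$ some polynomial of degree $c$ is within $\epsilon$ of $\Phi_c$ on all finitely supported distributions. Then $\err_2(\Phi)\le\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b) and (c)]
The upper bound in (c) is \eqref{eq:upper} with $N=4^c$, and the lower bound is Lemma~\ref{lem:limit}. Lemmas~\ref{lem:dual} and~\ref{lem:limit} together give $\liminf w(\Phi_c)\ge2\,\err_2(\Phi)$. With (a), this proves (b).
\end{proof}

\begin{corollary}\label{cor:degree}
Fix $\epsilon$ with $1/(2+2\sqrt3)<\epsilon<1/2$. As $G\to\infty$, the least degree of a polynomial that is within $\epsilon$ of $\lambda_G$ on all distributions is $(1+o(1))\sqrt{G\,(1/(2\epsilon)-1)}$.
\end{corollary}
\begin{proof}
Take $N=4^c$ in Theorems~\ref{thm:curve} and~\ref{thm:all}. If $G/c^2\to g\in[1/\sqrt3,\infty)$, the best error in degree $c$ tends to $g/(2+2g)$. This limit is strictly increasing in $g$, and the best error is nonincreasing in $c$. It remains to solve $g/(2+2g)=\epsilon$.
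\end{proof}

\section{Applications to Password Policies}
\subsection{Lockout Policies and Users at Risk}
Theorem~\ref{thm:all} applies to $\Phi=L_g-L_{g/b}$, the benefit of dividing the attacker's budget by $b>1$. It also applies to $\Phi=h\circ L_g$ for any continuous $h:[0,1]\to[0,1]$. When $h$ is a smoothed threshold, this measures the fraction of users whose individual risk exceeds a given level. For $N\ge4^c$ the theorem identifies the limiting uncertainty in these quantities, and shows that recruiting more users cannot reduce it.

\subsection{Comparing Password Distributions}
Blocki and Liu ask how to compare two password distributions using small samples. Targeted curves give a partial answer for policies that ask users to extend an existing password. Let $X$ be a random user's old password and $Y$ her new one, and suppose that $X$ can be recovered from $Y$. Let $\cP$ be her distribution of $Y$ given her circumstances, including $X$, and let $\Lambda_B$ be the corresponding targeted curve. Then the untargeted curves satisfy
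\[
\lambda_{BG}(Y)\le\lambda_G(X)+\Lambda_B\qquad\text{for every }G .
\]
Indeed, group a dictionary of $BG$ candidates by the old password that each determines. At most $G$ groups contain more than $B$ candidates, and $X$ falls in those groups with probability at most $\lambda_G(X)$. Every other user faces at most $B$ relevant guesses.

A study that collects $c$ independent extensions per user determines $\Lambda_B$ up to $o(1)$ whenever \eqref{eq:regime} holds and $B=o(H)$. If $\Lambda_B$ turns out to be small, the resulting guarantee covers every $G$ at once, including offline budgets far larger than the study.

\section{Conclusion}
In the regime \eqref{eq:regime}, repeated samples determine the targeted guessing curve for budgets $G=o(H)$, and leave an uncertainty of $G/(G+H)+o(1)$ once $G\ge H/\sqrt3$. With $N\ge4^c$ users, band-limited approximation gives the limiting uncertainty for every continuous function of the scaled histogram. Our intervals use only the pattern of equalities within each user's samples.

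The results have three limitations. We do not know whether the upper bound in Theorem~\ref{thm:all}(a) is always tight when $N<4^c$. Our optimality statements concern worst-case width, so particular populations may admit shorter intervals. Finally, independence of a user's repeated choices is an assumption that a study would have to be designed to meet.

\appendices
\section{Missing Proof for Small $G$}\label{app:small}
Here and in Appendix~\ref{app:lower}, $\varphi$ is a fixed even Schwartz probability density whose Fourier transform is nonnegative and supported in $[-\frac12,\frac12]$. To obtain one, normalize the square of the Fourier transform of an even, nonnegative, smooth bump on $[-\frac14,\frac14]$.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Since $L_g=L_1\circ D_{\sqrt g}$, it suffices to show that $\err_\tau(L_1)\le C/\tau$ for all $\tau>0$. Put $k_a(y)=y^{-2}\mathbf 1\{|y|>a\}$ and $n(a)=\int k_a\,d\nu$. The function $n$ is nonincreasing and $n(a)\le a^{-2}$. The expression minimized in $L_1$ has derivative $1-n(\sqrt t)$ almost everywhere, so
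\[
L_1(\nu)=1-\int\min(1,y^{-2})\,d\nu+\int_0^1\min(1,n(a))\,2a\,da .
\]
The function $\min(1,y^{-2})$ is Lipschitz and vanishes at infinity. Convolving it with $\tau\varphi(\tau y)$ approximates the first integral within $C/\tau$. Split the second integral into blocks $[\alpha,2\alpha]$ with $\alpha=\frac12,\frac14,\ldots$. We approximate each block within $C\alpha^{1/4}/\tau$, which is summable.

Fix $\alpha$. For $m$ a power of two, set
\[
\Omega_m=\tau/\sqrt m,\qquad \Delta_m=m^{3/4}/\tau .
\]
Call $m$ \emph{admissible} if $m\ge1/\alpha$ and $\Delta_m\le\alpha/2$. If no $m$ is admissible, then $\Delta_{1/\alpha}>\alpha/2$. The block then contributes at most $3\alpha^2\le6\alpha^{1/4}/\tau$, and we approximate it by zero. This covers all but finitely many blocks. Otherwise let $m_0=1/\alpha$ and $m_1$ be the smallest and largest admissible values.

\emph{Step 1: smoothing the count.} Fix an admissible $m$, omit it from the subscripts, and let $a\in[\alpha,2\alpha]$. Define
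\[
b_a(y)=\int_{-a}^a\Omega\varphi(\Omega(y-u))\,du,\qquad
\tilde k_a(y)=\Big(\frac{b_a(0)-b_a(y)}y\Big)^2 .
\]
Then $\tilde k_a$ is even, has type $\Omega$ and satisfies $0\le\tilde k_a\le y^{-2}$. Note that $\Omega\alpha\ge\Omega\Delta=m^{1/4}$. We claim that
\begin{equation}\label{eq:kernel}
|\tilde k_a(y)-k_a(y)|\le C\alpha^{-2}\Big[\big(1+\Omega\big||y|-a\big|\big)^{-11}+(\Omega\alpha)^{-11}\Big].
\end{equation}
The decay of $\varphi$ gives $|b_a(y)-\mathbf 1\{|y|\le a\}|\le C(1+\Omega||y|-a|)^{-11}$. Applied at $y$ and at $0$, this proves \eqref{eq:kernel} for $|y|\ge a/2$. For $|y|\le a/2$ the claim follows from $|b_a'(y)|\le C\Omega(\Omega\alpha)^{-7}$. In particular $\tilde k_a\le B:=C_0\alpha^{-2}$ for an absolute constant $C_0\ge4$.

Let $\tilde n_m(a)=\int\tilde k_a\,d\nu\in[0,B]$. When $||y|-a|<\Delta$ we have $k_{a+\Delta}(y)\le\tilde k_a(y)\le k_{a-\Delta}(y)$. Therefore
\begin{equation}\label{eq:sandwich}
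n(a+\Delta)-\eta(a)\le\tilde n_m(a)\le n(a-\Delta)+\eta(a),
\qquad \eta(a)=\int_{|y-a|\ge\Delta}|\tilde k_a-k_a|\,d\nu .
\end{equation}
By \eqref{eq:kernel}, Fubini's theorem and $\alpha^{-1}\le m$,
\begin{equation}\label{eq:tail}
\int_\alpha^{2\alpha}\eta(a)\,2a\,da\le C\alpha^{-1}\Omega^{-1}m^{-10/4}\le\frac C{m\tau}.
\end{equation}

\emph{Step 2: approximating the minimum.} Let $\xi\in[-\pi,\pi]$ have a Jackson density, that is, an even nonnegative trigonometric polynomial of degree less than $m$ with $\E\xi^2\le C/m^2$. Define $Q_m(0)=0$ and
\[
Q_m'\big(B\sin^2(\theta/2)\big)=\Pr\big[B\sin^2((\theta+\xi)/2)\le1\big].
\]
The right side is an even trigonometric polynomial of degree less than $m$. So $Q_m$ is a polynomial of degree at most $m$, with $0\le Q_m'\le1$ on $[0,B]$. Put $x=B\sin^2(\theta/2)$ and $u=\sqrt B|\xi|/2$. The event above can disagree with $x\le1$ only if $|\sqrt x-1|\le u$, and these $x$ have measure at most $4u+u^2$. Since $\alpha m\ge1$,
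\begin{equation}\label{eq:jackson}
\int_0^B\big|Q_m'(x)-\mathbf 1\{x\le1\}\big|\,dx\le\frac C{\alpha m}.
\end{equation}

\emph{Step 3: combining the levels.} Put $S_{m_0}=Q_{m_0}$, and $S_m=Q_m-Q_{m/2}$ for the other admissible $m$. On $[0,B]$ each $S_m$ is $1$-Lipschitz and has total variation at most $C/(\alpha m)$. Our approximation to the block is
\[
\sum_m\int_\alpha^{2\alpha}S_m(\tilde n_m(a))\,2a\,da .
\]
Its kernels are multiples of $\int_\alpha^{2\alpha}\prod_{l\le r}\tilde k_a(y_l)\,2a\,da$ with $r\le m$. They vanish at infinity and have type $\Omega_m\sqrt r\le\tau$. So the approximation lies in $\cA_\tau$.

Let $V(x)$ be the variation of $S_m$ on $[0,x]$. By \eqref{eq:sandwich},
\[
|S_m(\tilde n_m(a))-S_m(n(a))|\le\eta(a)+V(n(a-\Delta_m))-V(n(a+\Delta_m)).
\]
Since $V\circ n$ is monotone, the last difference has integral at most $2\Delta_mV(B)$ over the block. With \eqref{eq:tail}, the error at level $m$ is at most
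\[
\frac C{m\tau}+4\alpha\cdot2\Delta_m\cdot\frac C{\alpha m}\le\frac{Cm^{-1/4}}\tau .
\]
These errors sum to at most $C\alpha^{1/4}/\tau$. Finally $\sum_mS_m=Q_{m_1}$, and by \eqref{eq:jackson}, replacing $Q_{m_1}(n(a))$ by $\min(1,n(a))$ costs at most $C\alpha/m_1$. Since $2m_1$ is not admissible, $\alpha<2\Delta_{2m_1}$. So this cost is at most $Cm_1^{-1/4}/\tau\le C\alpha^{1/4}/\tau$.
\end{proof}

\section{Missing Proofs for the Guessing Curve Lower Bound}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $q_{\cP}$ be the law of the pattern under $\cP$. Let $\mathcal K$ be the closed convex hull of the vectors $(q_{\cP},\Phi(\cP))$ with $\cP$ finitely supported. It is a compact subset of a finite-dimensional space. For $u_j=(q_j,\phi_j)\in\mathcal K$, $j=0,1,2$, and $T>0$, put
\[
J(f,u)=(\phi_0-\E_{q_0}f)-(\phi_1-\E_{q_1}f)+\E_{q_2}f^2/T .
\]
This is continuous, convex in $f$ and affine in $u=(u_0,u_1,u_2)\in\mathcal K^3$. By Sion's minimax theorem,
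\[
v:=\inf_f\max_uJ=\max_u\Big[\phi_0-\phi_1-\frac T4\sum_x\frac{(q_0(x)-q_1(x))^2}{q_2(x)}\Big]\in[0,1],
\]
where $0/0=0$. At a maximizer, $\phi_0-\phi_1\ge v$ and the sum is at most $4/T$.

The points $(1-\epsilon)u_j+\epsilon u_2$, $j=0,1$, have pattern laws with $\chi^2$-divergence at most $4/(\epsilon T)$. Take $T=C'N$ with $C'=C'(\epsilon,\delta)$ large. The $N$-fold products then have total variation distance strictly below $1-2\delta$. We can approximate the two points arbitrarily well by finite mixtures of finitely supported distributions while keeping this inequality. Relabel each user's distribution by an independent uniform permutation of a common finite alphabet. Given the patterns, the plaintext samples then have the same law in both populations.

A valid interval shorter than the gap between the two population means would distinguish the populations with advantage at least $1-2\delta$. Hence $w(\Phi)\ge(1-\epsilon)v\ge v-\epsilon$, and some $f$ has $\max_uJ\le w(\Phi)+2\epsilon\le2$. This maximum equals the oscillation of $\cP\mapsto\Phi(\cP)-\E_{\cP}f$ plus $\sup_{\cP}\E_{\cP}f^2/T$. Adding a constant of size at most $1+\sqrt{2T}$ to $f$ centers the error and proves both claims.
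\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
We may replace $X_j$ by $aX_j$ and let $a\uparrow1$ at the end. So assume that the characteristic functions agree on $[-\tau,\tau]$ for some $\tau>2$. Choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
(1+\eta)\ln\frac{1+\eta}{1-\eta}<\tau\eta(1-\eta).
\end{equation}
Take $f$ from Lemma~\ref{lem:dual} for the property $\Phi_s$, and define $\Psi$ as in \eqref{eq:hom}. Let $Z^j$ consist of $k=\lceil\kappa s^2\rceil$ independent copies of $X_j$. By the law of large numbers, $|Z^j|/s\to1$ and the scaled histogram of $\cP_{Z^j}$ tends to $\nu_j$ in probability. Thus
\[
|\E\Psi(Z^j)-\Phi(\nu_j)|\le w(\Phi_s)/2+\epsilon+o(1).
\]
As $\epsilon$ is arbitrary, it suffices to prove that $\E\Psi(Z^0)-\E\Psi(Z^1)\to0$.

Replace the coordinates one at a time. At a given step, let $B$ be the norm of the other $k-1$ coordinates. Truncating their squares at a large constant and applying Hoeffding's inequality gives $\Pr[B<(1-\eta)s]\le e^{-\Omega(s^2)}$. Condition on these coordinates, with $B\ge(1-\eta)s$, and write the remaining one as $y=B\tan\theta$. Then
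\[
\Psi=h(\theta)=\sum_{j=0}^c\binom cjf_j\sin^{2j}\theta\cos^{2(c-j)}\theta=\sum_{|d|\le c}h_de^{2id\theta},
\]
where $f_j$ is the mean of $f$ given that the corresponding password is drawn $j$ times. Since $|h|\le2$ on the real line, $|h_d|\le2$.

\emph{High frequencies.} For every $p\in[0,1]$ we have $\sum_j\binom cj|f_j|p^j(1-p)^{c-j}\le\sqrt{CN}$. Also $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$. Hence $|h(\theta)|\le\sqrt{CN}\cosh^c(2\operatorname{Im}\theta)$. Shifting the contour in the formula for $h_d$ gives
\[
|h_d|\le\sqrt{CN}\,\inf_{v\ge0}e^{-2|d|v}\cosh^c(2v)=\sqrt{CN}\,e^{-cI(|d|/c)} .
\]
If $(1+\eta)s<|d|\le c$, then $s<c$, and so $cI(|d|/c)\ge\frac12(1+\eta)^2\ln N$. These terms contribute $O(cN^{-\eta})$ in total.

\emph{Low frequencies.} Let $0<d\le(1+\eta)s$. Then $e^{2id\theta}=S(y):=\big(\frac{B+iy}{B-iy}\big)^d$. Let $\Gamma$ be the circle with diameter from $-i\eta B$ to $-iB/\eta$. It surrounds the pole $-iB$, and $|S|=\big(\frac{1+\eta}{1-\eta}\big)^d$ on it. For real $y$ and $\zeta\in\Gamma$,
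\[
S(y)=(-1)^d+\frac1{2\pi i}\oint_\Gamma\frac{S(\zeta)}{y-\zeta}\,d\zeta,
\qquad \frac1{y-\zeta}=-i\int_0^\infty e^{i\omega(y-\zeta)}\,d\omega .
\]
Frequencies $\omega\le\tau$ cancel between $X_0$ and $X_1$, and $\operatorname{Im}\zeta\le-\eta B$. So the means of $1/(X_0-\zeta)$ and $1/(X_1-\zeta)$ differ by at most $2e^{-\tau\eta B}/(\eta B)$. The radius of $\Gamma$ is at most $B/(2\eta)$, so by \eqref{eq:eta},
\[
|\E S(X_0)-\E S(X_1)|\le\eta^{-2}\Big(\frac{1+\eta}{1-\eta}\Big)^de^{-\tau\eta B}=e^{-\Omega(s)} .
\]
Negative $d$ follow by conjugation, and $d=0$ contributes nothing.

Over all $k=O(c^2)$ steps, the total change is $O(c^3)(N^{-\eta}+e^{-\Omega(s)})$. This tends to zero by \eqref{eq:regime} and $s\ge\sqrt c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
\emph{The bound $g/(1+g)$.} Let $\phi(y)=2y+2\arctan(gy)$, and for $\theta\in\R$ put
\[
\sigma_\theta=\sum_{y:\ \phi(y)\in\theta+2\pi\mathbb Z}\frac g{1+g+g^2y^2}\,\delta_y .
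\]
These finite measures are weakly continuous and $2\pi$-periodic in $\theta$. Let $Y$ have the Cauchy density $g/(\pi(1+g^2y^2))$, and fix $|\omega|\le2$. Since $\phi'(y)=2(1+g+g^2y^2)/(1+g^2y^2)$, a change of variables gives, for every integer $n$,
\[
\frac1{2\pi}\int_0^{2\pi}e^{in\theta}\int e^{i\omega y}\,d\sigma_\theta(y)\,d\theta
=\E\Big[e^{i(\omega+2n)Y}\Big(\frac{1+igY}{1-igY}\Big)^n\Big].
\]
For $n\ge1$ the function in brackets is bounded and analytic in the upper half-plane. By the Poisson integral formula its mean is its value at $i/g$, which is zero. Conjugation handles $n\le-1$. Thus $\int e^{i\omega y}d\sigma_\theta=\E e^{i\omega Y}$ for every $\theta$. In particular the $\sigma_\theta$ are probability measures whose characteristic functions agree on $[-2,2]$.

Let $a=g/(1+g)$, $b=1-a$ and $A(y)=a\cos y+b(\sin y)/y$. Then
\[
y^2A(y)^2=(b^2+a^2y^2)\sin^2(\phi(y)/2).
\]
As $A^2$ is the characteristic function of a distribution on $[-2,2]$, it has the same integral under $\sigma_0$ and $\sigma_\pi$. Under $\sigma_0$ only the atom at zero contributes, and its mass is $a$. Hence $a=a^2+b^2\int y^{-2}d\sigma_\pi$, which means that $\int y^{-2}d\sigma_\pi=g$.

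Let $\bar\sigma_\theta$ be the image of $\sigma_\theta$ under $y\mapsto|y|$. The inequality $(1-t/y^2)_+\ge1-t/y^2$ gives $L_g(\bar\sigma_\pi)=1$. Letting $t\to0$ gives $L_g(\bar\sigma_0)\le1-a$. By continuity, it remains to check that $\bar\sigma_\pi$ and $\bar\sigma_\theta$ form a pair as in Lemma~\ref{lem:swap} for small $\theta>0$.

For $\sigma\in\{\sigma_\pi,\sigma_\theta\}$ the measure $y^{-2}\sigma$ is finite. Choose $\kappa$ at least as large as both total masses. Complete $\kappa^{-1}y^{-2}\sigma$ to a probability measure with an atom at zero, and attach an independent uniform sign. The resulting variable has second moment $1/\kappa$ and yields the histogram $\bar\sigma$. Its characteristic function is
\[
1-\frac1\kappa\int\frac{1-\cos\omega y}{y^2}\,d\sigma
=1-\frac1\kappa\int_0^{|\omega|}(|\omega|-u)\int\cos(uy)\,d\sigma(y)\,du ,
\]
which is the same for both measures when $|\omega|\le2$.

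\emph{The bound $C_1\sqrt g$.} By the first part we may assume that $g$ is smaller than an absolute constant. Let $U_\pm$ have the symmetric densities $\varphi(u)(1\pm\cos3u)$. Their characteristic functions $\hat\varphi(\omega)\pm\frac12(\hat\varphi(\omega-3)+\hat\varphi(\omega+3))$ agree on $[-2,2]$. The formula $\E|U|=\pi^{-1}\int_\R(1-\E\cos\omega U)\,\omega^{-2}d\omega$ shows that $\E|U_-|-\E|U_+|$ is a positive constant.

Take $X_\pm=y_0+U_\pm$, with $y_0>0$ chosen so that $\E X_\pm^2=1/(2g)$. Then $y_0\sim(2g)^{-1/2}$ as $g\to0$, and
\[
L_g(\nu_\pm)=\inf_{t>0}\{gt+2g\,\E(X_\pm^2-t)_+\}
=\tfrac12+g\inf_{t>0}\E|X_\pm^2-t|
=\tfrac12+2gy_0\,\E|U_\pm|+O(g).
\]
The last step uses $X_\pm^2=y_0^2+2y_0U_\pm+U_\pm^2$ and the symmetry of $U_\pm$. The two values differ by $\Omega(\sqrt g)$.
\end{proof}

\section{Missing Proofs for the Limit Theorem}\label{app:limit}
\begin{proof}[Proof of Lemma~\ref{lem:extend}]
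\emph{The planar construction.} On $\R^2$ let $V(x)=\chi(|x|^2/c^2)\,e^{2ic\arg x}$. Let $\beta$ be a real radial Schwartz function whose Fourier transform equals $1$ on $|\omega|\le2$ and vanishes on $|\omega|\ge\tau$. The bounded function $U=V*\beta$ has type $\tau$.

For every $x$ there is an $\omega$ with $|\omega|\le2$ such that, for all $u$,
\[
V(x-u)=V(x)\,e^{-i\langle\omega,u\rangle}+O\big((1+|u|^2)/c\big).
\]
Indeed, $|V|$ is $O(1/c)$-Lipschitz. This settles the case $|x|<c$, where $V(x)=0$. For $|x|\ge c$ take $\omega=2c\nabla\arg x$, which has norm $2c/|x|\le2$. The estimate follows from Taylor's theorem if $|u|\le c/2$, and is trivial otherwise. Integrating against $\beta$ gives $U=V+O(1/c)$ uniformly.

Rotating $x$ by an angle $t$ multiplies $U$ by $e^{2ict}$. So the power series of $U$ in $x_1+ix_2$ and $x_1-ix_2$ contains only monomials in which the first exponent exceeds the second by $2c$. Hence
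\[
U(x)=(x_1+ix_2)^{2c}\,\psi(x_1^2+x_2^2)
\]
on $\mathbb C^2$, with $\psi$ entire. For real $x$ we have $U(x_1,-x_2)=\overline{U(x_1,x_2)}$, so $\psi$ is real on $[0,\infty)$. For nonzero real $z$ we get $\widetilde R(z)=R(z/|z|)\,U(|z|,0)$, which proves the approximation claim.

\emph{Growth in any dimension.} We may assume $k\ge2$ by adding a variable on which $R$ does not depend. Given $z=x+iy\in\mathbb C^k$, choose real orthonormal vectors $e_1,e_2$ whose span contains $x$ and $y$. Write $z=z_1e_1+z_2e_2$. On this complex plane, $R$ is a homogeneous polynomial of degree $2c$ in $\zeta_\pm=z_1\pm iz_2$.

This polynomial is bounded by $2$ when $\zeta_-=\overline{\zeta_+}$ and $|\zeta_+|=1$. Every point of the torus $|\zeta_+|=|\zeta_-|=1$ is a unimodular multiple of such a point. Homogeneity and the maximum principle therefore give $|R(z)|\le2\max(|\zeta_+|,|\zeta_-|)^{2c}$. Since the sum of the squared coordinates of $z$ is $z_1^2+z_2^2$,
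\[
|\widetilde R(z)|\le2\max\big(|U(z_1,z_2)|,\,|U(z_1,-z_2)|\big)\le Ce^{\tau|y|}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $c\to\infty$ along the given sequence, with histograms scaled by $s=c$. Define $\Psi$ and $R$ from the approximating polynomial as in \eqref{eq:hom}, so that $|\Psi|\le2$. Fix $\tau>2$ and an integer $M\ge1$.

\emph{Step 1: allowing mass at infinity.} Choose a smooth $\chi_0\ge0$ supported in $[-1/M,1/M]$ with $\sum_{l\in\mathbb Z}\chi_0(u-l/M)=1$. Apply Lemma~\ref{lem:extend} with $\chi(u)=\chi_0(u-1-1/M)$. For $0\le l\le M$ put $h_l=c\sqrt{1+(1-l)/M}$. This coordinate represents one very likely password that carries the remaining mass. For any finite real vector $z$, possibly empty, define
\begin{equation}\label{eq:W}
W(z)=\sum_{l=0}^M\widetilde R(h_l,z)=\sum_{l=0}^M\chi_0\Big(\frac{|z|^2}{c^2}-\frac lM\Big)\Psi(h_l,z)+O(1/c).
\end{equation}
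The error is uniform in $z$ and in its length, so $|W|\le3$ for large $c$. The function $W$ is symmetric, even in each coordinate and unchanged by appending zeros. It has type $\tau$ in every dimension.

\emph{Step 2: a band-limited functional.} For $y\in\R^r$ and $S\subseteq[r]$, let $y_S$ be the corresponding subvector. Put
\[
K_r(y)=\frac1{y_1^2\cdots y_r^2}\sum_{S\subseteq[r]}(-1)^{r-|S|}\,W(y_S).
\]
This kernel is obtained from $W$ by applying, in each variable, the operator
\[
F(y)\mapsto\frac{F(y)-F(0)}{y^2}=\int_0^1(1-t)F''(ty)\,dt\qquad(F\text{ even}).
\]
By Bernstein's inequality the operator preserves type $\tau$ and multiplies the supremum norm by at most $\tau^2/2$. So $K_r$ has type $\tau$ and $|K_r|\le3(\tau^2/2)^r$. Applying the $l$th operator last also gives $|K_r(y)|\le6(\tau^2/2)^{r-1}y_l^{-2}$, so $K_r$ vanishes at infinity for $r\ge1$. Thus the series
\[
A_c(\nu)=\sum_{r\ge0}\frac{c^{2r}}{r!}\int_{[0,\infty)^r}K_r\,d\nu^{\otimes r}
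\]
converges uniformly on $\cM$, and $A_c$ lies in the closure of $\cA_\tau$.

Suppose that $\nu$ vanishes near zero. Let $Z$ list the points of a Poisson process on $(0,\infty)$ with the finite intensity $\mu=c^2y^{-2}\nu$. M\"obius inversion gives $W(Z)=\sum_SK_{|S|}(Z_S)\prod_{i\in S}Z_i^2$. The multivariate Mecke formula~\cite[Ch.~4]{LP} states that $\E\sum_{|S|=r}F(Z_S)=\frac1{r!}\int F\,d\mu^{\otimes r}$ for symmetric integrable $F$. The series converges absolutely, so
\[
A_c(\nu)=\E\,W(Z).
\]
Measures that vanish near zero are dense in $\cM$. Hence $|A_c|\le3$ everywhere.

\emph{Step 3: pointwise approximation.} Fix $\nu\in\cM$ and let $m=\nu([0,\infty))$. Let $\nu_c$ be the image of $\nu$ under $y\mapsto\max(y,\eta_c)$, where $0<\eta_c\le1/c$ is so small that $|A_c(\nu_c)-A_c(\nu)|\le1/c$. Let $Z$ be the Poisson process for $\nu_c$. For every continuous $F:[0,\infty]\to[-1,1]$,
\[
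c^{-2}\sum_iZ_i^2F(Z_i)\to\int_{[0,\infty)}F\,d\nu\qquad\text{in probability}.
\]
Indeed, the means converge. For fixed $B\ge1$, the points in $(0,B]$ contribute variance at most $B^2/c^2$. The other points contribute at most $\nu((B,\infty))$ in mean absolute value, which tends to zero as $B\to\infty$.

In particular $|Z|^2/c^2\to m$. Put $t_l=m+1+(1-l)/M$. Since $h_l\ge c/\sqrt M$, the scaled histogram of $\cP_{(h_l,Z)}$ tends in probability to $\nu^{(t_l)}$, where
\[
\nu^{(t)}=t^{-1}\big(D_{1/\sqrt t}\,\nu+(t-1)\delta_\infty\big).
\]
The weights in \eqref{eq:W} tend to $\chi_0(m-l/M)$. These limits sum to $1$, and they vanish unless $1\le t_l\le1+2/M$. Let $\gamma_M$ be the supremum of $|\Phi(\nu^{(t)})-\Phi(\nu)|$ over $\nu\in\cM$ and $1\le t\le1+2/M$. By compactness, $\gamma_M\to0$ as $M\to\infty$. Now \eqref{eq:W}, the hypothesis and bounded convergence give
\[
\limsup_{c\to\infty}|A_c(\nu)-\Phi(\nu)|\le\epsilon+\gamma_M\qquad\text{for every }\nu\in\cM .
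\]

\emph{Step 4: uniform approximation.} By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $\cM$ of total variation at most $1$ that annihilates $\cA_\tau$ and has $\int\Phi\,d\sigma=\err_\tau(\Phi)$. It also annihilates every $A_c$. Since $|\Phi-A_c|\le4$, the reverse Fatou lemma gives
\[
\err_\tau(\Phi)\le\limsup_{c\to\infty}\int|\Phi-A_c|\,d|\sigma|\le\epsilon+\gamma_M .
\]
Let $M\to\infty$ and then $\tau\downarrow2$.
\end{proof}

\end{document}
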